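\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\err}{\operatorname{err}}

\title{Fisher--Bures Geometry and the Optimal Error\\ of Universal Entanglement Embezzlement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The van Dam--Hayden catalyst of Schmidt rank $n$ lets two parties embezzle any fixed entangled state, without communication, at infidelity $O(1/\log n)$. Leung and Wang asked whether a universal family, either regular or general, can reach $O(1/\log^2n)$. This paper settles both cases with sharp constants. The catalyst with Schmidt weights proportional to $i^{-1}\sin^2(\pi\log i/\log n)$ embezzles every pure state of entanglement entropy $H$ at infidelity $(\pi^2/2+o(1))H^2/\log^2n$. The constant cannot be lowered by using mixed catalysts, tailoring them to the target, or allowing classical communication. No regular family reaches this order: for these the best rate is $H/(2\log n)$. We also determine the optimal Bures error for exchanging any two inequivalent pure states by local unitaries. It is asymptotic to $\gamma_k|\Delta_k|/\log^kn$, where $\Delta_k$ is the first nonzero difference between the moments of their surprisals. The constant $\gamma_k$ comes from the least $k$-th order Fisher information on an interval; $\gamma_1=\pi$, and $\gamma_2$ is given by an elliptic integral. The proofs treat a catalyst as a slowly modulated power-law spectrum, on which Bures distance reduces to Fisher information.
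\end{abstract}

\tableofcontents

\section{Introduction}

Local unitaries cannot create entanglement. They can, however, extract it from a shared catalyst $\chi$ while changing the catalyst very little:
\[
(U_A\otimes U_B)\,\chi\otimes|00\rangle\approx\chi\otimes\psi .
\]
Van Dam and Hayden \cite{vdh} showed that one family of catalysts works for all targets. Its $n$-th member has Schmidt weights proportional to $1/i$ for $i\le n$, and it embezzles any state of Schmidt rank $m$ with fidelity $F\ge1-\log m/\log n$. Such universal families are used in channel simulation and in nonlocal games; see the references in \cite{lw,ztg}.

The converse in \cite{vdh} rests on continuity of entropy. It has the right order for the trace distance between reduced states, but for the fidelity it gives only $1-F=\Omega(1/\log^2n)$. A construction of Harrow and Shor, reported by Leung, Toner and Watrous \cite{ltw}, attains this order with a catalyst built from copies of the target, which is not universal. Leung and Wang \cite[Section~6]{lw} asked whether a regular or general universal family can have $1-F=O(1/\log^2n)$. Here \emph{regular} means obtained by truncating and normalizing one fixed decreasing sequence. Their numerical results suggested that the van Dam--Hayden family is asymptotically optimal.

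Later work has addressed neighboring questions. Zanoni, Theurer and Gour \cite{ztg} characterized the families whose error tends to zero under local operations and classical communication (LOCC). George and Chitambar \cite{gc} wrote the best catalyst of given rank for a given conversion as an optimization program, and noted the difficulty of proving any ansatz optimal. Zhang, Liu and Chen \cite{zlc} computed the limiting LOCC fidelity for fixed-charge random states, whose weight in logarithmic rank has a Gaussian envelope.

Our method comes from a study of neural-network layers by Liu et al.\ \cite{gsa}. They pass from a matrix $A$ to the ordered spectrum of $A^\top A$ and read a power-law spectrum $i^{-2\alpha}$ as a Gibbs law with energies $\log i$. At unit trace, they show that the Bures metric along this family is one quarter of its Fisher information. For the coefficient matrix of a bipartite state, the same quotient removes local unitaries, and the point $\alpha=1/2$ is the van Dam--Hayden catalyst. At this point the Gibbs weight is spread evenly over the energy axis. We multiply it by a slowly varying envelope and prove a Fisher--Bures identity for the motion of the envelope. The argument then runs as follows:
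\[
\begin{gathered}
\text{tensoring convolves the envelope}+\text{Bures distance is a Fisher norm}\\
\Longrightarrow\ \text{optimal catalysts minimize Fisher information on }[0,\log n].
\end{gathered}
\]
Theorem~\ref{thm:main} gives the optimal error for every pair of pure states. Theorems~\ref{thm:sine} and~\ref{thm:locc} answer the general case of the Leung--Wang question positively. Theorem~\ref{thm:regular} answers the regular case negatively. One consequence is that embezzling all states of $\ell$ qubits per side at infidelity $\eta\to0$ takes $(\pi+o(1))\ell/\sqrt{2\eta}$ catalyst qubits per side, uniformly in $\ell$. The guarantee of \cite{vdh} uses $\ell/\eta$.

\subsection{Notation for the main statements}

Logarithms are natural and $L:=\log n$. Let $\cP_n$ be the set of probability vectors of length $n$. A probability vector $q$ represents the state $\psi_q=\sum_j\sqrt{q_j}\,|jj\rangle$. Its \emph{surprisal} $h_q$ is the random variable equal to $-\log q_j$ with probability $q_j$. Put
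\[
M_k(q):=\E h_q^k,\qquad H(q):=M_1(q),\qquad \Delta_k:=M_k(r)-M_k(q).
\]
The law of $h_q$ has finite support and determines $q$ up to order and zeros. Hence, if $\psi_q$ and $\psi_r$ are not locally equivalent, some $\Delta_k$ is nonzero. The least such $k$ is the \emph{order} of the pair $(q,r)$. Fidelity is unsquared, $F(\omega,\omega')=\|\sqrt\omega\sqrt{\omega'}\|_1$, and Bures distance is $\sqrt{2-2F}$.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{llX}
\toprule
\textbf{Object}&\textbf{Definition}&\textbf{Meaning for embezzlement}\\
\midrule
$\err(p;q,r)$&\ref{def:spectrum}&Bures error of turning $\psi_q$ into $\psi_r$ with catalyst $\psi_p$.\\
$E_n(q,r)$&\ref{def:spectrum}&Least such error at Schmidt rank at most $n$.\\
Profile $\rho_p$&\ref{def:profile}&Distribution of Schmidt weight over logarithmic scales.\\
$J_k$, $\gamma_k$&\ref{def:fisher}&Fisher information of order $k$, and the optimal constant.\\
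\bottomrule
\end{tabularx}
\caption{The objects that appear in the main theorems.}
\end{table}

\section{Geometric setup: Schmidt spectra, quotient distance, and profiles}

\subsection{The quotient by local unitaries}

\begin{definition}[Spectra and conversion error]\label{def:spectrum}
A \emph{spectrum} is a nonnegative integrable function $P$ on a $\sigma$-finite measure space. Vectors are spectra for counting measure. Let $P^\downarrow$ be the decreasing rearrangement of $P$ on $(0,\infty)$, and let $(P\otimes q)(x,j)=P(x)q_j$. Define
\[
\delta(P,P'):=\bigl\|\sqrt{P^\downarrow}-\sqrt{P'^{\downarrow}}\bigr\|_2,\qquad
\err(P;q,r):=\delta(P\otimes q,P\otimes r).
\]
We write $\err(P;r):=\delta(P,P\otimes r)$ and $E_n(q,r):=\min_{p\in\cP_n}\err(p;q,r)$.
\end{definition}

By Mirsky's inequality, the Euclidean distance between ordered singular values is at most the Frobenius distance between the matrices. Equality holds when the singular vectors are aligned. Thus $\delta(p,p')$ is the distance between the local-unitary orbits of $\psi_p$ and $\psi_{p'}$, with local ancillas allowed. The best fidelity is $1-\delta(p,p')^2/2$ \cite{vjn}, which is the figure of merit in \cite{lw}.

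\begin{lemma}[Stability of the error]\label{lem:basic}
If $P,P'$ are defined on the same space, then $\delta(P,P')\le\|\sqrt P-\sqrt{P'}\|_2$. For all spectra,
\begin{equation}\label{eq:stable}
|\err(P;q,r)-\err(P';q,r)|\le2\delta(P,P').
\end{equation}
If $P$ has mass one and $P'$ has mass $Z>0$, then $\delta(P,P'/Z)\le2\delta(P,P')$.
\end{lemma}

\begin{proof}
The first claim is the Hardy--Littlewood rearrangement inequality. Applied to $P^\downarrow\otimes q$ and $P'^{\downarrow}\otimes q$, it gives $\delta(P\otimes q,P'\otimes q)\le\delta(P,P')$, and \eqref{eq:stable} follows from the triangle inequality. Finally, $\delta(P',P'/Z)=|\sqrt Z-1|\le\delta(P,P')$.
\end{proof}

\subsection{Profiles and a Cram\'er--Rao inequality}

\begin{definition}[Profile]\label{def:profile}
The \emph{profile} $\rho_P$ of a spectrum of mass one is the law of $-L^{-1}\log P(x)$ when $x$ has density $P$. An \emph{ensemble} is a finite family $\xi=(\xi_b)$ of bipartite vectors with $\sum_b\|\xi_b\|^2=1$. Its profile is $\rho_\xi:=\sum_b\|\xi_b\|^2\rho_{p_b}$, where $p_b$ lists the normalized Schmidt weights of $\xi_b$.
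\end{definition}

If $X$ has law $\rho_p$, then $\rho_{p\otimes q}$ is the law of the independent sum $X+h_q/L$. For $p\in\cP_n$, the entries below $e^{-(1+s)L}$ have total mass at most $e^{-sL}$. Therefore
\begin{equation}\label{eq:tight}
X\ge0,\qquad \Pr(X>1+s)\le e^{-sL}\quad(s\ge0).
\end{equation}
The profiles of any sequence $p_n\in\cP_n$ are thus tight, and their weak limit points are supported on $[0,1]$.

\begin{lemma}[Change of a profile average]\label{lem:CR}
Let $L\ge2$, and let $\phi\in C^1(\R)$ have $B:=\|\phi\|_\infty+\|\phi'\|_\infty<\infty$. If two ensembles satisfy $\sum_b\|\xi_b-\zeta_b\|^2\le d^2$, then
\[
\Bigl|\int\phi\,d\rho_\xi-\int\phi\,d\rho_\zeta\Bigr|
\le2d\bigl(\|\phi\|_{L^2(\rho_\zeta)}+Bd+B/L\bigr).
\]
\end{lemma}

\begin{proof}
Let $a(s)=(a_{bi}(s))$, $0\le s\le1$, be the segment from the ordered singular values of the $\zeta_b$ to those of the $\xi_b$. Then $\|a\|\le1$, and $\|\dot a\|\le d$ by Mirsky's inequality. Discard the coordinates that vanish identically. For $0<s<1$ put
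\[
x_{bi}:=-\frac2L\log\frac{a_{bi}}{\|a_b\|}.
\]
The vector $(a_{bi}\dot x_{bi})_i$ is $-2/L$ times the component of $\dot a_b$ orthogonal to $a_b$. With entrywise products, this gives $\|a\dot x\|\le2d/L$. The vector $a\phi(x)$ therefore has speed at most $Bd$. It is continuous on $[0,1]$ because $\phi$ is bounded, so $\|a\phi(x)\|\le\|\phi\|_{L^2(\rho_\zeta)}+Bd$. By Cauchy--Schwarz,
\[
\Bigl|\frac{d}{ds}\sum_{b,i}a_{bi}^2\phi(x_{bi})\Bigr|
\le2\|\dot a\|\,\|a\phi(x)\|+\|\phi'\|_\infty\|a\|\,\|a\dot x\|.
\]
Integrating over $s$ proves the claim.
\end{proof}

\section{The modulated power law: translations, Fisher information, and Bures distance}

\subsection{Tensoring as translation of an envelope}

\begin{lemma}[Translation bound]\label{lem:shift}
Let $0\le f\in L^2(\R)$ and $P(x)=f(\log x)^2/x$ on $(0,\infty)$. Then
\[
\err(P;r)^2\le\E\,\|f-f(\cdot-h_r)\|_2^2 .
\]
\end{lemma}

\begin{proof}
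Take one copy of $(0,\infty)$ for each $j$ with $r_j>0$, and give it the measure $r_j\,dx$. On their union, $(x,j)\mapsto P(x)$ is equimeasurable with $P$. The function $(x,j)\mapsto r_jP(r_jx)$ is equimeasurable with $P\otimes r$. Since $r_jP(r_jx)=f(\log x+\log r_j)^2/x$, the claim follows from Lemma~\ref{lem:basic} and the substitution $y=\log x$.
\end{proof}

This bound already gives the order asked for by Leung and Wang. For sharp constants it is better to parametrize the envelope by the size of the weights instead of their rank.

\begin{definition}[Modulated power law]\label{def:modulated}
Let $0<\epsilon\le1/2$. A smooth positive probability density $g$ on $\R$ is \emph{$\epsilon$-slow} if $|g'|\le\epsilon g$. In that case $t\mapsto e^tg(t)$ is an increasing bijection from $\R$ onto $(0,\infty)$. Define a decreasing spectrum $P_g$ by
\[
P_g\bigl(e^tg(t)\bigr)=e^{-t}.
\]
\end{definition}

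Changing variables shows that $P_g$ has mass one and that $-\log P_g$ has density $g+g'$ under $P_g$. The log--log slope of $P_g$ is $-1+O(\epsilon)$. For a general spectrum, the corresponding function $e^{-t}|\{P>e^{-t}\}|$ is the spectral invariant of Haagerup and St{\o}rmer \cite{hs}. Van Luijk, Stottmeister, Werner and Wilming \cite{lsww} used this invariant, and its behavior under tensor products, to study embezzlement in von Neumann algebras.

\subsection{Fisher information of order $k$}

\begin{definition}[Fisher functionals]\label{def:fisher}
For a probability measure $\rho$ on $\R$ and $k\ge1$, set
\[
J_k(\rho):=\sup_{\phi\in C_c^\infty(\R)}\int(2\phi^{(k)}-\phi^2)\,d\rho,\qquad
\Gamma_k:=\inf_{\rho([0,1])=1}J_k(\rho),\qquad
\gamma_k:=\frac{\sqrt{\Gamma_k}}{2\,k!}.
\]
\end{definition}

For $k=1$ this variational form is due to Huber \cite{huber}, and the minimizer on an interval is known \cite{uk}. The higher-order functionals are studied by Bobkov \cite{bobkov}. We recall the facts needed below.

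\begin{proposition}[Properties of $J_k$]\label{prop:J}
\leavevmode
\begin{enumerate}[label=(J\arabic*)]
\item $J_k(\rho)<\infty$ if and only if $\rho^{(k)}=u\rho$ as distributions for some $u\in L^2(\rho)$, and then $J_k(\rho)=\int u^2d\rho$. In particular, $J_k(g)=\int(g^{(k)})^2/g$ for a smooth positive density.
\item If $X,Y$ are independent and $\lambda>0$, their laws satisfy $J_k(\lambda X+Y)\le\lambda^{-2k}J_k(X)$.
\item $0<\Gamma_k<\infty$, and the infimum is attained.
\item $\gamma_1=\pi$, and the only minimizer for $k=1$ is $\rho_*:=2\sin^2(\pi x)\,dx$ on $[0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Optimizing over multiples of $\phi$ shows that $J_k(\rho)$ is the squared norm of the functional $\phi\mapsto\int\phi^{(k)}d\rho$ with respect to $L^2(\rho)$. The Riesz theorem gives (J1). For (J2), condition on $Y=y$ and use the test function $\lambda^k\phi(\lambda x+y)$ for $X$.

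For (J3), a test function equal to $k!\,x^k$ on $[0,1]$ gives $\Gamma_k\ge(k!)^2$. The density proportional to $\exp(-1/(x(1-x)))$ has every $J_k$ finite, by (J1). A supremum of weakly continuous functions is lower semicontinuous, so the infimum is attained.

For (J4), suppose $J_1(\rho)<\infty$. By (J1), $\rho'$ is a finite measure, so $\rho$ has a density $W$. Then $W'=uW$ is integrable, and $W$ is absolutely continuous on $\R$ with $W(0)=W(1)=0$. Hence $\sqrt W\in H_0^1(0,1)$ and $J_1(\rho)=4\|(\sqrt W)'\|_2^2$. Wirtinger's inequality and its equality case give $\Gamma_1=4\pi^2$ and uniqueness.
\end{proof}

\subsection{Main geometric theorem: the conversion error is a Fisher norm}

\begin{theorem}[Fisher--Bures identity for modulated power laws]\label{thm:FB}
Suppose $h_q,h_r\le h$ with $h\ge1$, and $\Delta_j=0$ for $1\le j<k$. Let $g$ be $\epsilon$-slow with $\epsilon h\le1/2$, and let $J_k(g)$ and $J_{k+1}(g)$ be finite. Then, with absolute implied constants,
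\[
\err(P_g;q,r)=\bigl(1+O(\epsilon h)\bigr)\frac{|\Delta_k|}{2\,k!}\sqrt{J_k(g)}
+O\Bigl(h^{k+1}\sqrt{J_{k+1}(g)}\Bigr).
\]
\end{theorem}

\begin{proof}
Put $g_0(t)=\E g(t-h_q)$ and $g_1(t)=\E g(t-h_r)$. Both are $\epsilon$-slow, and $|\log(g_i/g)|\le\epsilon h$. The set where $P_g\otimes q>e^{-t}$ has measure
\[
\sum_je^{t+\log q_j}g(t+\log q_j)=e^tg_0(t).
\]
Thus $(P_g\otimes q)^\downarrow=P_{g_0}$, and likewise $(P_g\otimes r)^\downarrow=P_{g_1}$.

Define $T=T(t)$ by $e^Tg_1(T)=e^tg_0(t)$. The substitution $x=e^tg_0(t)$ gives
\[
\err(P_g;q,r)^2=\int\bigl(e^{(t-T)/2}-1\bigr)^2(g_0+g_0')\,dt .
\]
Let $z=\log(g_1(t)/g_0(t))$, so that $|z|\le2\epsilon h$. The function $s+\log g_1(s)$ has derivative in $[1-\epsilon,1+\epsilon]$, and it changes by $z$ from $T$ to $t$. Hence $t-T=(1+O(\epsilon))z$, and
\[
e^{(t-T)/2}-1=\bigl(1+O(\epsilon h)\bigr)\frac z2=\bigl(1+O(\epsilon h)\bigr)\frac{g_1-g_0}{2g_0}.
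\]
It follows that
\begin{equation}\label{eq:chi}
\err(P_g;q,r)=\frac{1+O(\epsilon h)}2\,\Bigl\|\frac{g_1-g_0}{\sqrt g}\Bigr\|_2 .
\end{equation}
The moments below order $k$ agree, so Taylor's formula gives
\[
g_1-g_0=(-1)^k\frac{\Delta_k}{k!}g^{(k)}+\mathcal R,\qquad
|\mathcal R(t)|\le\frac{2h^k}{k!}\int_0^h|g^{(k+1)}(t-s)|\,ds.
\]
For $0\le s\le h$ we have $g(t)\ge e^{-1/2}g(t-s)$. Minkowski's inequality then gives $\|\mathcal R/\sqrt g\|_2\le3h^{k+1}\sqrt{J_{k+1}(g)}$. Substituting into \eqref{eq:chi} completes the proof.
\end{proof}

Slow densities will be obtained by smoothing. From now on $Y$ has density $\kappa(t)=1/(\pi\cosh t)$, and $\kappa_\sigma$ is the density of $\sigma Y$. We have $\Pr(|Y|\ge s)\le2e^{-s}$, and $\kappa^{(j)}/\kappa$ is a polynomial in $\tanh t$. Consequently, for any probability measure $\nu$, the density $g=\nu*\kappa_\sigma$ satisfies
\begin{equation}\label{eq:kernel}
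g\le\sigma^{-1},\qquad |g'|\le\sigma^{-1}g,\qquad |g^{(j)}|\le C_j\sigma^{-j}g .
\end{equation}

\section{Main result: the optimal error of a finite embezzling catalyst}

We first determine the error attached to each limiting profile. We then give a closed formula for an optimal universal family, and show that more general protocols do not improve on it.

\subsection{The sharp law for every pair of states}

\begin{theorem}[Optimal conversion error]\label{thm:main}
In each statement, $(q,r)$ is a pair of order $k$ and $n\to\infty$.
\begin{enumerate}[label=(C\arabic*)]
\item \textbf{Lower bound.} If $p_n\in\cP_n$ and $\rho_{p_n}\to\rho$ weakly along a subsequence, then along that subsequence
\[
\liminf L^k\err(p_n;q,r)\ge\frac{|\Delta_k|}{2\,k!}\sqrt{J_k(\rho)}.
\]
\item \textbf{Universal attainment.} For each probability measure $\rho$ on $[0,1]$ there are $p_n\in\cP_n$, depending only on $\rho$ and $n$, such that for all $k$ and all pairs of order $k$,
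\[
\lim L^k\err(p_n;q,r)=\frac{|\Delta_k|}{2\,k!}\sqrt{J_k(\rho)}.
\]
\item \textbf{Optimal error.}
\[
E_n(q,r)=\bigl(\gamma_k+o(1)\bigr)\frac{|\Delta_k|}{(\log n)^k}.
\]
For each $k$, one family attains this for all pairs of order $k$. There is also a single family whose error is $O_{q,r}(E_n(q,r))$ for all pairs of all orders.
\item \textbf{Rigidity.} If $\err(p_n;q,r)\sim E_n(q,r)$ for one pair of order one, then $\rho_{p_n}\to\rho_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (C1), pass to a further subsequence on which $L^k\err(p_n;q,r)$ tends to its lower limit $D$. We may assume $D<\infty$. Let $X_n$ have law $\rho_{p_n}$ and let $\phi\in C_c^\infty(\R)$. Taylor's formula gives
\[
\E\phi(X_n+h_r/L)-\E\phi(X_n+h_q/L)=\frac{\Delta_k}{k!\,L^k}\E\phi^{(k)}(X_n)+O(L^{-k-1}).
\]
Apply Lemma~\ref{lem:CR} to aligned vectors with Schmidt weights $p_n\otimes q$ and $p_n\otimes r$, with $d=\err(p_n;q,r)$. Both profiles tend to $\rho$. Multiplying by $L^k$ and taking limits yields
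\[
\frac{|\Delta_k|}{k!}\Bigl|\int\phi^{(k)}d\rho\Bigr|\le2D\|\phi\|_{L^2(\rho)}.
\]
Hence $\sqrt{J_k(\rho)}\le2\,k!\,D/|\Delta_k|$.

For (C2), take $n$ large, and put $R=L/\log L$ and $\sigma=L/\log^3L$. Let $X$ have law $\rho$ and be independent of $Y$. Let $g$ be the density of
\[
R+(L-2R)X+\sigma Y .
\]
By \eqref{eq:kernel}, $g$ is $\sigma^{-1}$-slow and $\sqrt{J_{k+1}(g)}\le C_{k+1}\sigma^{-k-1}=o(L^{-k})$. By (J2), $J_k(g)\le(L-2R)^{-2k}J_k(\rho)$. With $P=P_g$, Theorem~\ref{thm:FB} gives
\begin{equation}\label{eq:limsup}
\limsup L^k\err(P;q,r)\le\frac{|\Delta_k|}{2\,k!}\sqrt{J_k(\rho)}.
\end{equation}

We now discretize. Set $Z=\sum_{i\le n}P(i)$ and $p_n=(P(i)/Z)_{i\le n}$. The step function $\bar P(x)=P(\lceil x\rceil)\mathbf 1_{x\le n}$ has mass $Z$ and lies below $P$. Since $P$ is decreasing,
\[
\delta(P,\bar P)^2\le1-Z\le\int_0^1P+\int_n^\infty P .
\]
Recall that $-\log P$ has density $g+g'\le2g$. Splitting the first integral according to whether $P\le e^{-R/2}$ bounds it by $e^{-R/2}+2\Pr(\sigma Y\le-R/2)$. Also $e^Lg(L)\le n$, so $P\le e^{-L}$ on $[n,\infty)$, and the second integral is at most $2\Pr(\sigma Y\ge R)$. Both bounds are $O(e^{-(\log L)^2/2})$, which is smaller than every power of $1/L$. By Lemma~\ref{lem:basic}, \eqref{eq:limsup} also holds for $p_n$.

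It remains to identify the limiting profile. Since $\|g'\|_1\le1/\sigma$ and $R,\sigma=o(L)$, we have $\rho_P\to\rho$. The densities $\bar P/Z$ and $P$ are $o(1)$ apart in $L^1$, so their ratio tends to one in probability under either of them. Hence $\rho_{p_n}\to\rho$ too, and (C1) supplies the matching lower bound.

For (C3), apply \eqref{eq:tight} and (C1) to subsequences of optimal catalysts, and apply (C2) to a minimizer of $J_k$. For the last assertion of (C3), apply (C2) to the density proportional to $\exp(-1/(x(1-x)))$. In (C4), every limit point of the profiles minimizes $J_1$ by (C1), so it equals $\rho_*$ by (J4).
\end{proof}

\begin{remark}[Every order occurs]
For $0\le j\le k$, take $2^j\binom kj$ entries equal to $2^{-(k-1+j)}$. Put them in $q$ when $j$ is even and in $r$ when $j$ is odd. The moment differences are $k$-th finite differences, so the pair has order $k$ and $|\Delta_k|=2^{1-k}k!(\log2)^k$. For $k=2$ this is Meshalkin's pair from ergodic theory, $(\frac12,\frac18,\frac18,\frac18,\frac18)$ and $(\frac14,\frac14,\frac14,\frac14)$. Its optimal error is asymptotic to $\gamma_2/(\log_2n)^2$. Appendix~\ref{app} evaluates $\gamma_2$.
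\end{remark}

\begin{remark}[The orders compete]
By (J1), $J_2(\rho_*)=\infty$. A family with the best constant at order one therefore has $L^2\err\to\infty$ on every pair of order two, by (C4) and (C1).
\end{remark}

\subsection{An explicit optimal universal family}

\begin{definition}[Sine-modulated harmonic catalyst]
For $n\ge3$, define $s^{(n)}\in\cP_n$ by
\[
s^{(n)}_i\ \propto\ \frac1i\,\sin^2\Bigl(\frac{\pi\log i}{\log n}\Bigr),\qquad1\le i\le n.
\]
\end{definition}

\begin{theorem}[Performance of the explicit family]\label{thm:sine}
\leavevmode
\begin{enumerate}[label=(S\arabic*)]
\item \textbf{Finite-size bound.} For all $n\ge3$ and all $r$,
\[
\err(s^{(n)};r)\le\frac{\pi\sqrt{M_2(r)}}{L}+\frac{17}{L^{3/2}}.
\]
\item \textbf{Sharp constant.} For fixed $h\ge1$, uniformly over $q,r$ with $h_q,h_r\le h$,
\[
\err(s^{(n)};q,r)\le\frac{\pi|H(r)-H(q)|}{L}+O_h(L^{-6/5}).
\]
\end{enumerate}
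In particular, $s^{(n)}$ embezzles each fixed $\psi_r$ with fidelity $1-(\pi^2/2+o(1))H(r)^2/\log^2n$.
\end{theorem}

\begin{proof}
Let $f(y)=\sqrt{2/L}\,\sin(\pi y/L)$ on $[0,L]$, and $f=0$ elsewhere. Then $\|f\|_2=1$ and $\|f'\|_2=\pi/L$. Put $a(x)=f(\log x)/\sqrt x$. Cauchy--Schwarz on each unit interval gives
\[
\|a-a(\lceil\cdot\rceil)\|_2^2\le\|a'\|_2^2=\int_0^Le^{-2y}\Bigl(f'-\frac f2\Bigr)^2dy
\le\frac{2\pi^2}{L^3}\int_0^\infty e^{-2y}\Bigl(1+\frac y2\Bigr)^2dy=\frac{13\pi^2}{8L^3}.
\]
The vector $s^{(n)}$ is the normalization of $(a(i)^2)_{i\le n}$. By Lemma~\ref{lem:basic}, the errors of $s^{(n)}$ and of $a^2$ differ by at most $4\|a'\|_2\le17L^{-3/2}$. Lemma~\ref{lem:shift} gives $\err(a^2;r)^2\le M_2(r)\|f'\|_2^2$. This proves (S1).

For (S2), let $n$ be large and put $u=f^2$, $\sigma=L^{1/5}$ and $v=u*\kappa_\sigma$. We first compare $\sqrt v$ with $f$. The derivative $u'$ is $O(L^{-3})$-Lipschitz on $\R$ and $\kappa$ is even, so $|v-u|=O(\sigma^2L^{-3})$. For $y\in[0,L]$ let $y_*=\min(y,L-y)$. Then $u(y)$ is comparable to $y_*^2/L^3$, and
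\[
(\sqrt v-f)^2\le\min\Bigl\{|v-u|,\frac{|v-u|^2}{u}\Bigr\}\le\frac C{L^3}\min\Bigl\{\sigma^2,\frac{\sigma^4}{y_*^2}\Bigr\}.
\]
The integral of this over $[0,L]$ is $O(\sigma^3L^{-3})$. The mass of $v$ outside $[0,L]$ is at most $\int_0^L2u(y)e^{-y_*/\sigma}dy=O(\sigma^3L^{-3})$. Therefore $\|\sqrt v-f\|_2=O(L^{-6/5})$, and it suffices to prove (S2) for $P(x)=v(\log x)/x$.

By Cauchy--Schwarz, $(|u'|*\kappa_\sigma)^2\le4v\,(f'^2*\kappa_\sigma)$. Both $|v'|$ and $\sigma|v''|$ are at most $|u'|*\kappa_\sigma$. Hence
\[
J_1(v)\le4\pi^2L^{-2},\qquad J_2(v)\le4\pi^2\sigma^{-2}L^{-2}.
\]
Let $\tau=v'/v$. By \eqref{eq:kernel}, $|\tau|\le1/\sigma$ and $\tau'=O(\sigma^{-2})$. Change variables by $t=y-\log v(y)$, so that $dt=(1-\tau)dy$, and set $g(t)=v(y)$. Then $\int g\,dt=1$, $e^tg(t)=e^y$ and $P(e^y)=e^{-t}$. Moreover,
\[
g'=\frac{v'}{1-\tau},\qquad g''=\frac{v''}{(1-\tau)^2}+\frac{v'\tau'}{(1-\tau)^3}.
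\]
Thus $g$ is $(2/\sigma)$-slow, $P=P_g$, and
\[
J_1(g)\le(1+O(1/\sigma))\,4\pi^2L^{-2},\qquad J_2(g)=O(\sigma^{-2}L^{-2}).
\]
Theorem~\ref{thm:FB} with $k=1$ gives (S2). The last assertion follows from (S2), (C3) and $F=1-\err^2/2$.
\end{proof}

\subsection{Converse for mixed catalysts and classical communication}

We use the following theorem of Vidal \cite{vidal}. Let $\Phi$ be concave on $[0,1]$ with $\Phi(0)=0$, and assign the value $\sum_i\Phi(p_i)$ to a pure state with Schmidt weights $p$. When an LOCC protocol acting on a pure state is resolved into pure branches, the average value of the branches is at most the initial value.

\begin{theorem}[Sharp LOCC converse]\label{thm:locc}
For each $\beta\in(0,\pi)$ there are $C_\beta$ and $n_\beta$ with the following property. Let $n\ge n_\beta$, and let $h_q,h_r\le h$ with $h\ge1$. Let $\omega$ be any density matrix on $\C^n\otimes\C^n$, and let $\Lambda$ be any LOCC channel. Then the Bures distance $d$ between $\Lambda(\omega\otimes\psi_q)$ and $\omega\otimes\psi_r$ satisfies
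\[
d\ge\beta\,\frac{H(r)-H(q)}L-C_\beta\frac{h^2}{L^2}.
\]
\end{theorem}

\begin{proof}
Put $\theta=h/L$. Constants below depend only on $\beta$. We may assume $\Delta_1>0$ and $d\le\pi\theta$, since otherwise the claim is immediate.

Choose a smooth $\phi$ equal to $\tan(\beta(x-\frac12))$ on $[0,1]$, with $\phi'>0$ everywhere and $\phi'(x)=e^{-|x|}$ for large $|x|$. Then $\phi,\phi',\phi''$ are bounded and $|\phi''|\le C\phi'$. The function $\Phi(x)=x\phi(-L^{-1}\log x)$ has second derivative $-(\phi'-\phi''/L)/(Lx)$. It is therefore concave once $L\ge C$.

Let $m_*$ be the infimum of $\int\phi\,d\rho_{\chi\otimes\psi_q}$ over ensembles $\chi$ that decompose $\omega$. Apply Vidal's theorem to an ensemble within $\theta^2$ of this infimum. This gives a decomposition $\xi$ of the output with $\int\phi\,d\rho_\xi\le m_*+\theta^2$. By Uhlmann's theorem, after padding with zero vectors, $\omega\otimes\psi_r$ has a decomposition at Euclidean distance $d$ from $\xi$. Since $\psi_r$ is pure, this decomposition has the form $\zeta\otimes\psi_r$, where $\zeta$ decomposes $\omega$.

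Let $X$ have law $\rho_\zeta$, and put $z=(\E\phi(X)^2)^{1/2}$. The definition of $m_*$ gives $\E\phi(X+h_q/L)\ge m_*$. The $L^2$ norm of $\phi(X+h_r/L)$ is at most $z+C\theta$. Lemma~\ref{lem:CR} now yields
\[
\E\phi(X+h_r/L)-\E\phi(X+h_q/L)
\le\int\phi\,d\rho_{\zeta\otimes\psi_r}-\int\phi\,d\rho_\xi+\theta^2
\le2dz+C\theta^2 .
\]
By Taylor's formula, the left side is at least $(\Delta_1/L)\E\phi'(X)-C\theta^2$. The function $\phi'-\beta(1+\phi^2)$ is Lipschitz and vanishes on $[0,1]$. Every $\zeta_b$ has Schmidt rank at most $n$, so \eqref{eq:tight} gives $\E\phi'(X)\ge\beta(1+z^2)-C/L$. Consequently,
\[
\frac{\beta\Delta_1}L(1+z^2)\le2dz+C\theta^2\le d(1+z^2)+C\theta^2 .
\]
Dividing by $1+z^2$ proves the theorem.
\end{proof}

\begin{corollary}[Worst-case targets of growing rank]\label{cor:minimax}
If $m\ge2$ and $\log m/\log n\to0$, then
\[
\inf_{p\in\cP_n}\ \sup_{r\in\cP_m}\err(p;r)=\bigl(\pi+o(1)\bigr)\frac{\log m}{\log n}.
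\]
The family $s^{(n)}$ attains this value. The formula is unchanged if mixed catalysts on $\C^n\otimes\C^n$ and LOCC are allowed.
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:locc} with $q=(1)$, $r$ uniform and $h=2\log m$, and let $\beta\uparrow\pi$.

For the upper bound, it suffices to treat subsequences on which $m\to\infty$ or $m$ is fixed. Every $r\in\cP_m$ satisfies $\Pr(h_r>\log m+t)\le e^{-t}$, so $\sqrt{M_2(r)}\le\log m+\sqrt2$. Thus (S1) settles the case $m\to\infty$.

For fixed $m$, by compactness it suffices to consider a convergent sequence of targets $r_n$. Write $r_n=(1-\eta_n)r_n'\oplus\eta_nr_n''$, where $r_n'$ and $r_n''$ are probability vectors, $\eta_n\to0$, and the entries of $r_n'$ stay away from zero. Put $s=s^{(n)}$. Comparing the two summands separately gives
\[
\err(s;r_n)\le\err\bigl(s;(1-\eta_n,\eta_n)\bigr)+\err(s;r_n')+\sqrt{\eta_n}\,\err(s;r_n'').
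\]
The first and last terms are $o(1/L)$ by (S1). The middle term is at most $(\pi\log m+o(1))/L$ by (S2).
\end{proof}

The left side of the corollary is nonincreasing in $n$. Taking $m=2^\ell$ and error $\sqrt{2\eta}$ gives the qubit count stated in the introduction.

\section{Spectral tails and regular families}

The envelope of $s^{(n)}$ falls to zero at rank $n$. A regular family cannot adapt to every cutoff in this way, and its error is governed by the weight pushed past the cutoff.

\begin{definition}[Regular family \cite{lw}]
Let $w_1\ge w_2\ge\cdots>0$ and $S_n=\sum_{i\le n}w_i$. The associated \emph{regular family} is $p_n^w=(w_1,\dots,w_n)/S_n$.
\end{definition}

\begin{theorem}[Optimal rate for regular families]\label{thm:regular}
\leavevmode
\begin{enumerate}[label=(R\arabic*)]
\item For every regular family and every $r$,
\[
\limsup_{n\to\infty}\,(\log n)\err(p_n^w;r)^2\ge H(r).
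\]
In particular, no regular family embezzles even one entangled pure state at infidelity $o(1/\log n)$.
\item For $w_i=\log(e+\log i)/i$, equality holds for every $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $H(r)=0$ is trivial, so order $r$ decreasingly and assume $r_2>0$. Let $D_n$ be the sum of the $n$ largest products $w_ir_j$ with $i\le n$. Keeping only the first coordinate and the coordinates beyond $n$ gives
\begin{equation}\label{eq:edges}
S_n\err(p_n^w;r)^2\ge(1-\sqrt{r_1})^2w_1+(S_n-D_n).
\end{equation}
At least $2n$ of the products are no smaller than $r_2w_n$, so $S_n-D_n\ge r_2nw_n$.

Suppose (R1) fails. Then $\err(p_n^w;r)^2\le c/\log n$ for some $0<c<H(r)$ and all large $n$. For some $c_1>0$ it follows that
\begin{equation}\label{eq:three}
S_n\ge c_1\log n,\qquad S_n-D_n\le\frac{cS_n}{\log n},\qquad nw_n=o(S_n).
\end{equation}
In particular $w_n\to0$. Put $N(t)=\#\{i:w_i>e^{-t}\}$ and
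\[
Q(t):=\sum_i(w_i-e^{-t})_+=\max_{n\ge0}\,(S_n-ne^{-t}).
\]
Outside a discrete set, $Q'=Ne^{-t}\le Nw_N$ and $S_N=Q+Q'$. Thus \eqref{eq:three} gives $Q'=o(Q)$. It also gives $Q(t)\ge S_{\lfloor e^t\rfloor}-1\ge c_1t/2$ for large $t$.

Choose $n=\max\{N(t),\lfloor e^t/t\rfloor\}$. Then
\[
\log n\ge(1-o(1))t,\qquad S_n-ne^{-t}\ge Q(t)-1/t,\qquad S_n\le(1+o(1))Q(t).
\]
Moreover, $\E Q(t-h_r)=\sum_{i,j}(w_ir_j-e^{-t})_+\ge D_n-ne^{-t}$. Hence
\[
Q(t)-\E Q(t-h_r)\le S_n-D_n+\frac1t\le\bigl(c+o(1)\bigr)\frac{Q(t)}t .
\]
The left side is the derivative of $G(t):=\E\int_{t-h_r}^tQ(s)\,ds$. Since $Q'=o(Q)$, we have $G=(H(r)+o(1))Q$. Therefore $G'/G\le(c/H(r)+o(1))/t$, which forces $G(t)=o(t)$. This contradicts $Q(t)\ge c_1t/2$ and proves (R1).

For (R2), let $v(y)=\log(e+y)$ for $y\ge0$ and $v(y)=e^y$ for $y<0$. Then $v$ is increasing and $(\sqrt v)'\in L^2(\R)$. The spectrum $P(x)=x^{-1}v(\log x)\mathbf 1_{x\le n}$ is nonincreasing, and $P(i)=w_i$ for $i\le n$. Consequently,
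\[
\delta\bigl(P,(w_i)_{i\le n}\bigr)^2\le\int_0^nP-S_n\le1 .
\]
Lemma~\ref{lem:shift}, with $f=\sqrt v\,\mathbf 1_{y\le L}$, gives
\[
\err(P;r)^2\le H(r)v(L)+M_2(r)\|(\sqrt v)'\|_2^2 .
\]
By \eqref{eq:stable}, $S_n\err(p_n^w;r)^2\le(H(r)+o(1))\log L$. Since $S_n\sim L\log L$, this proves (R2).
\end{proof}

\section{Comparison with published numerics and game bounds}

\subsection{Embezzling one EPR pair}

Take $r=(\frac12,\frac12)$ and write $N=\log_2n$. For the van Dam--Hayden weights $w_i=1/i$, we have $S_n\sim L$ and $S_n-D_n\to\log2$. Inequality~\eqref{eq:edges} gives
\[
\liminf N(1-F)\ge\frac12+\frac{(1-2^{-1/2})^2}{2\log2}=0.5618\ldots
\]
This is consistent with the coefficient $0.5657$ fitted numerically in \cite[Section~5]{lw}. The regular family in (R2) lowers the coefficient to $1/2$, so the harmonic catalyst is not optimal even among regular families. The family $s^{(n)}$ has $1-F\sim\pi^2/(2N^2)$.

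\subsection{The coherent state exchange game}

In the game of \cite[Section~3]{ltw}, two players must coherently erase an EPR pair in one branch of a superposition. It is shown there that a shared pure state wins with probability at most $(1+F)/2$, where $F$ is its best local-unitary fidelity for erasing the pair. The controlled strategy of that section attains this value when it uses the optimal unitaries. By (C3), the least losing probability in local dimension $n$ is therefore
\[
\tfrac14E_n\bigl((1),(\tfrac12,\tfrac12)\bigr)^2=\frac{\pi^2+o(1)}{4(\log_2n)^2}.
\]
The lower bound proved in \cite{ltw} is $1/(32\log_2^2(3n))$.

\section{Conclusion}

The best error available from a catalyst with a given limiting profile is a Fisher information of that profile. Minimizing it gives the optimal error for every fixed pair of bipartite pure states, and an explicit universal family with quadratically smaller infidelity than the harmonic one. Regular families cannot achieve this gain. For pairs of order $k\ge2$, the results concern local unitaries; we have not determined the LOCC error for those pairs.

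\subsection{Relation to the Harrow--Shor catalyst}

The sine window first entered embezzlement through the Harrow--Shor construction \cite{ltw}. There it weights the number of copies of a known target held in $N$ registers, and the Bures error is about $\pi/N$. For a target of rank $m$ stored without compression, this is of order $\log m/\log n$. Placing the window on the logarithmic rank axis of the harmonic spectrum removes the dependence on the target. Theorem~\ref{thm:locc} shows that, to leading order, knowing the target in advance gives no advantage.

\appendix
\section{The second-order constant as an elliptic integral}\label{app}

\begin{proposition}
Let $K(\mu)=\int_0^{\pi/2}(1-\mu\sin^2s)^{-1/2}ds$. Then
\[
\gamma_2=4\sqrt3\,\max_{|\vartheta|<\pi/2}\ \cos\vartheta\;K\Bigl(\frac12+\frac{\sqrt3}4\sin\vartheta\Bigr)^2 .
\]
\end{proposition}

\begin{proof}
The integral in Definition~\ref{def:fisher} is affine and weakly continuous in $\rho$. For $k=2$ it is concave and $C^2$-continuous in $\phi$. Probability measures on $[0,1]$ form a compact convex set, so Sion's minimax theorem gives
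\[
\Gamma_2=\sup_\phi\ \min_{[0,1]}\,(2\phi''-\phi^2).
\]
For $c>0$, the rescaling $\chi(x)=c^{-1/2}\phi(c^{-1/4}x)$ turns $2\phi''\ge\phi^2+c$ on $[0,1]$ into $2\chi''\ge\chi^2+1$ on $[0,c^{1/4}]$. Thus $\Gamma_2^{1/4}$ is the supremum of the lengths of compact intervals on which the latter inequality has a smooth solution.

Such a solution is strictly convex. Let $a$ be its minimum. Multiplying the inequality by $\chi'$ and integrating away from the minimum point, on either side, gives $\chi'^2\ge(\chi^3-a^3)/3+\chi-a$. Writing $u=\chi-a$, we see that the interval has length at most
\[
\ell(a):=2\sqrt3\int_0^\infty\frac{du}{\sqrt{u(u^2+3au+A^2)}},\qquad A:=\sqrt{3a^2+3}.
\]
Conversely, the even solution of $2\chi''=\chi^2+1$ with $\chi(0)=a$ exists on an open interval of length $\ell(a)$. Hence $\Gamma_2=\sup_a\ell(a)^4$.

The substitution $u=A\tan^2(s/2)$ gives
\[
\ell(a)=4\sqrt3\,A^{-1/2}K\Bigl(\frac12-\frac{3a}{4A}\Bigr).
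\]
Setting $a=-\tan\vartheta$ and using $\gamma_2=\sqrt{\Gamma_2}/4$ yields the formula. The expression is continuous and vanishes at $\vartheta=\pm\pi/2$, so the maximum is attained.
\end{proof}

Numerically, $\gamma_2\approx26.5$.

\end{document}
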